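\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ob}{\overline{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\operatorname{Op}_h}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\begin{frontmatter}

\title{Surviving Particles Determine the Exit Law of a Stochastic Dynamical System in a Bounded Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The flow map of a stochastic differential equation (SDE) killed at the boundary of a domain has two components: the probability of exit during one time step, and the law of the next state of a particle that survives. Current methods learn them from separate data. We prove that the second component determines the first, for every smooth nondegenerate SDE in a smooth bounded domain of any dimension. It suffices to know the law of the survivors at a single time lag, for starting points in an arbitrarily small open set. These data determine the distribution of the exit time from every point of the domain, the entire killed flow map, and the diffusion matrix. No lost particle is observed or counted, both coefficients are unknown, and reversibility is not assumed. The recovery is H\"older stable, so maximum likelihood based on $n$ survivors converges at a polynomial rate. For the exit law the rate is $n^{-1/2+\delta}$, for every $\delta>0$, when the diffusion matrix is known or generic. The proofs rest on a phase-space description of the singular vectors of the flow map and on a rigidity property of the differential operators that it intertwines.
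\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In many transport problems, particles follow a stochastic differential equation (SDE) until they reach a wall, where they are lost. The main quantity of interest is then the law of the exit time, which gives, for example, the rate at which runaway electrons leave a fusion plasma. Observations made inside the domain see only the particles that are still there. It is natural to ask how much these survivors reveal about the losses.

Flow map learning \cite{chen2024learning,liu2024training} fits a generative model to pairs of states separated by a fixed time lag. Yang, Liu, del-Castillo-Negrete, Cao and Zhang \cite{source} extended it to bounded domains with two models: a classifier for the exit probability, trained on exit indicators, and a generator for the next state of a survivor. In their one-dimensional test, a generator trained only on confined trajectories retains $72.62\%$ of the particles at the final time, against a reference value of $43.80\%$. This suggests that the exit indicators carry information which the survivors lack. The law of the survivors is obtained by dividing the transition density by the survival probability, so it is indeed hard to see how that probability could be recovered. Reference~\cite{source} also reports accurate predictions for new initial conditions and longer times, which raises the question of how much of the domain the data must cover.

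Earlier identification results use other data. The full transition operator at one lag determines a reversible diffusion by spectral calculus \cite{hansen1995}, whereas nonreversible models are subject to aliasing \cite{hansen1983}. For reflected reversible diffusions, Gobet, Hoffmann and Rei{\ss} \cite{gobet2004} obtained optimal rates in one dimension. Nickl \cite{nickl2024} treated a scalar diffusivity, known near the boundary, in any dimension. He proved logarithmic stability, and H\"older stability under a condition on the first eigenfunctions. For killed processes, coefficients have been recovered from exit times and exit sides in one dimension \cite{bal2004,newton2026}, and from killing locations \cite{nickl2025}. Other results use marginal laws \cite{yu2026} or local measurements \cite{helin2019} over a continuum of times. In all these works, either no mass is lost or the data record the loss.

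We show that the survivors contain all the information about the exit law. Suppose that particles are launched from an arbitrarily small open set, and that we know only their law at one later time, conditioned on survival. Theorem~\ref{thm:id} states that this determines the exit-time distribution from every point of the domain and at every time, including times shorter than the lag. It also determines the killed flow map and the diffusion matrix on the whole domain. Theorem~\ref{thm:stab} shows that the recovery is H\"older stable, although it involves extrapolation in both space and time. Theorem~\ref{thm:rate} converts this into a polynomial convergence rate, which for the exit law is nearly parametric when the diffusion matrix is known or generic. To our knowledge, these are the first results of this kind.

The spectral method is unavailable here, because an unknown multiple of a restricted kernel does not reveal any eigenfunction. We work with singular vectors instead. We show that the leading singular vectors of the flow map fill an ellipsoid in phase space, and that they can be produced from the launch region at a cost of lower order. Two models with the same survivors must then have the same ellipsoids. The difference of their generators is intertwined by the flow map with a differential operator on the launch region. We prove that this forces it to be an infinitesimal isometry that does not affect the exit time.

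Section~\ref{sec:setting} fixes the model and lists the known results that we use. Section~\ref{sec:id} proves the identification theorem, and Section~\ref{sec:stab} proves stability and convergence rates. Section~\ref{sec:examples} gives examples that mark the limits of the results.

\section{Problem setting}\label{sec:setting}

Consider the SDE and its exit time
\begin{equation}
dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t,\qquad \theta:=\inf\{t>0: X_t\notin\D\},
\end{equation}
with generator $L=\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla$.

\begin{assumption}\label{ass}
The domain $\D\subset\R^d$, $d\ge1$, is bounded, open and connected, with $C^\infty$ boundary. The coefficients $a,b$ are real and belong to $C^\infty(\Db)$, and $a$ is symmetric and positive definite on $\Db$.
\end{assumption}

We call such an operator $L$ a \emph{model}. Let $p_t(x,y)$ be the transition density of the process killed at time $\theta$. The observation lag $\Delta t>0$ is arbitrary. We rescale time so that $\Delta t=1$ and write $p=p_1$. Define
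\begin{equation}
S_t(x):=\mathbb P_x(\theta>t)=\int_\D p_t(x,y)\,dy,\qquad q(x,y):=\frac{p(x,y)}{S_1(x)} .
\end{equation}
The classifier of \cite{source} approximates $\mathbb P_{\rm exit}=1-S_1$, and its generator samples from the \emph{survivor law} $q(x,\cdot)$. Our data are
\begin{equation}
q(x,\cdot)\qquad\text{for } x\in\cO ,
\end{equation}
where the \emph{launch region} $\cO$ is any open ball with $\Ob\subset\D$. Objects attached to a second model $\tilde L$ carry a tilde.

We write $\|\cdot\|$ and $\|\cdot\|_m$ for the norms of the complex spaces $L^2(\D)$ and $H^m(\D)$. A star on a differential operator denotes its formal adjoint, and its $C^k$ norm is that of its coefficients. With Dirichlet boundary conditions, let
\begin{equation}
T_t:=e^{tL^*},\qquad T:=T_1,\qquad Tg(y)=\int_\D g(x)p(x,y)\,dx .
\end{equation}
We split $L^*=-H+R$, where $H=-\nabla\cdot a\nabla$ is self-adjoint and $R$ is real and of first order. The operator $L$ has a splitting of the same form. Put
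\[
\ell(x,\xi):=\xi^\top a(x)\xi,\qquad \Omega:=\{(x,\xi)\in\D\times\R^d:\ell(x,\xi)<1\}.
\]
Vector fields are identified with first-order operators. A vector field $V$ is a \emph{Killing field} of the Riemannian metric $a^{-1}$ if its flow preserves the metric. Equivalently, the Poisson bracket $\{V\cdot\xi,\ell\}$ vanishes, or $[L,V]$ has order at most one. The Killing fields form a finite-dimensional space.

We use the basic semiclassical calculus \cite{zworski} and the following classical facts.

\begin{itemize}
\item[(F1)] \emph{Parabolic regularity.} The semigroup $T_t$ is compact and analytic, and hence injective. For $0<t\le1$ and $n\geq1$,
\[
\|(L^*)^nT_t\|\le (Cn/t)^n,\qquad \|T_tf\|_m\le C_mt^{-m/2}\|f\| .
\]
The operator $L^*$ is invertible, and the graph norm of $(L^*)^n$ is equivalent to $\|\cdot\|_{2n}$. The same holds for $L$ and $T_t^*$. The kernel $p$ is smooth on $\Db\times\Db$ and positive inside. For $x\in\D$, the function $p(x,\cdot)$ has a positive inward normal derivative on $\partial\D$ (Hopf's lemma).

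\item[(F2)] \emph{The Weyl--Carleman law} \cite{agmon}. Let $\lambda_j$ be the eigenvalues of $H$, and let $z_j$ be those of $-L^*$, counted with algebraic multiplicity and ordered by real part. Then $\lambda_j\sim\re z_j\sim(2\pi)^2(j/|\Omega|)^{2/d}$.

\item[(F3)] \emph{The Lebeau--Robbiano interpolation inequality} \cite{lebeau1995,lerousseau2012}. For each nonempty open $\omega\subset\D$ there are $C$ and $\delta\in(0,1)$ with the following property. If $U\in H^2((0,3)\times\D)$ solves $(\partial_s^2+L)U=0$ and vanishes on $(0,3)\times\partial\D$ and on $\{0\}\times\D$, then
\[
\|U\|_{H^1((1,2)\times\D)}\le C\,\|U\|_{H^1((0,3)\times\D)}^{1-\delta}\,\|\partial_sU(0)\|_{L^2(\omega)}^{\delta}.
\]
The underlying Carleman estimates are unaffected by lower-order terms; see also \cite{leautaud2010}.

\item[(F4)] \emph{Dependence on the coefficients.} Fix $t_0\in(0,1]$. For a sufficiently large $k_0$, on a complex $C^{k_0}$-neighbourhood of any model, $p_t\in C(\Db\times\Db)$ is a holomorphic function of the coefficients, bounded uniformly in $t\ge t_0$. In particular it is locally Lipschitz, uniformly in $t\ge t_0$. This is analytic perturbation theory \cite[Chapters VII and IX]{kato}, combined with elliptic regularity and $\re z_1>0$. Moreover, $p$ is bounded in every $C^m(\Db\times\Db)$ when $L$ ranges over a $C^\infty$-compact set of models.
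\end{itemize}

\section{Identification of the exit law from surviving particles}\label{sec:id}

Lemmas~\ref{lem:energy}--\ref{lem:phase} describe the singular subspaces of $T$, and Lemma~\ref{lem:control} shows how to reach them from $\cO$. Lemmas~\ref{lem:shift}--\ref{lem:killing} study the differential operators intertwined by $T$. Together they give Theorem~\ref{thm:id}.

\subsection{Singular subspaces of the flow map}

Since $T$ and $T^*$ are compact and injective, there are real orthonormal bases $(u_j)$ and $(v_j)$ of $L^2(\D)$ and numbers $\kappa_1\le\kappa_2\le\cdots$ with $Tv_j=e^{-\kappa_j}u_j$ and $T^*u_j=e^{-\kappa_j}v_j$. For a large frequency $\mu$, set
\[
W_\mu:=\operatorname{span}\{u_j:\kappa_j\le\mu^2\},\qquad Z_\mu:=\operatorname{span}\{v_j:\kappa_j\le\mu^2\},
\]
and let $\Pi_\mu$ and $\Sigma_\mu$ be the orthogonal projections onto these spaces. Then $\Pi_\mu T=T\Sigma_\mu$.

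The first lemma combines the trace formula for volumes \cite{temam} with the logarithmic convexity argument of Agmon and Nirenberg \cite{agmon1967}.

\begin{lemma}\label{lem:energy}
Let $Z\subset L^2(\D)$ have finite dimension $N$. Let $\Pi(t)$ be the orthogonal projection onto $T_tZ$, let $E(t):=\Tr(H\Pi(t))$, and let $J(t)$ be the product of the singular values of $T_t|_Z$. Then, for $t>0$,
\[
|(\log J)'+E|\le CN,\qquad E'\le CE,
\]
where $C$ does not depend on $Z$ or $N$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_N$ be an orthonormal basis of $T_tZ$. Differentiating the Gram determinant gives $(\log J)'=\re\sum_i\langle L^*e_i,e_i\rangle$. Integration by parts gives $|\re\langle Re_i,e_i\rangle|\le C$, which proves the first claim. Next, $\Pi'$ is the sum of $(1-\Pi)L^*\Pi$ and its adjoint. Hence
\[
E'=\sum_i\Big(-2\|(1-\Pi)He_i\|^2+2\re\langle Re_i,(1-\Pi)He_i\rangle\Big)\le\frac12\sum_i\|Re_i\|^2\le CE ,
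\]
by ellipticity and Poincar\'e's inequality.
\end{proof}

\begin{lemma}\label{lem:bern}
For large $\mu$, all $0<\tau\le1/\mu$, $m\geq0$ and $f\in L^2(\D)$,
\begin{gather}
\|T_{1-\tau}f\|\le Ce^{C\tau\mu^2}\big(\|Tf\|+e^{-\mu^2}\|f\|\big),\label{eq:back}\\
\|\Pi_\mu f\|_m\le C_m\mu^m\|f\|,\qquad \|(1-\Pi_\mu)Tf\|_m\le C_m\mu^me^{-\mu^2}\|f\|.\label{eq:bern}
\end{gather}
The same estimates hold with $T_t^*$ and $\Sigma_\mu$ in place of $T_t$ and $\Pi_\mu$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:energy} to the line spanned by $f$. Since $e^{-Ct}E(t)$ is nonincreasing, $\int_{1-\tau}^1E\le c\tau\int_0^1E$ with $c=e^C$. Therefore
\[
\|T_{1-\tau}f\|\le C\|Tf\|^{1-c\tau}\|f\|^{c\tau},
\]
which implies \eqref{eq:back} for $\mu\ge c$. Taking $\tau=\mu^{-2}$ and using (F1), we get
\[
\|Tf\|_m\le C_m\mu^m\big(\|Tf\|+e^{-\mu^2}\|f\|\big).
\]
To obtain \eqref{eq:bern}, apply this to $T^{-1}\Pi_\mu f$, whose norm is at most $e^{\mu^2}\|f\|$, and to $(1-\Sigma_\mu)f$, whose image under $T$ has norm at most $e^{-\mu^2}\|f\|$. The proof for $T^*$ is identical.
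\end{proof}

The next lemma says that $W_\mu$ fills the region $\{\ell<\mu^2\}$ of phase space. We extend functions by zero outside $\D$ and write $\Op(\chi)=\chi(x,-ih\nabla)$ for the left quantization. The last step of the proof is the coherent-state and bathtub argument of \cite[Chapter 12]{liebloss}.

\begin{lemma}\label{lem:phase}
We have $\dim W_\mu\sim(\mu/2\pi)^d|\Omega|$. For every $\lambda>0$ and $\chi\in C_c^\infty(\D\times\R^d)$, the Hilbert--Schmidt norm satisfies
\begin{equation}
\lim_{h\to0}\,(2\pi h)^d\,\|\Op(\chi)\Pi_{\lambda/h}\|_\HS^2=\int_{\{\ell<\lambda^2\}}|\chi|^2\,dx\,d\xi .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_N:=\sum_{j\le N}\lambda_j$, which has order $N^{1+2/d}$. Apply Lemma~\ref{lem:energy} to $Z=\operatorname{span}\{v_1,\dots,v_N\}$. The min-max principle gives $E(t)\ge E_N$ for all $t$. Weyl's inequality between products of eigenvalues and of singular values gives $\sum_{j\le N}\kappa_j\le\sum_{j\le N}\re z_j$. By (F2),
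\begin{equation}\label{eq:squeeze}
E_N\le\int_0^1E(t)\,dt=\sum_{j\le N}\kappa_j+O(N)\le(1+o(1))E_N .
\end{equation}
Thus $\sum_{j\le N}\kappa_j\sim E_N$. As $\kappa_j$ is monotone, it follows that $\kappa_N\sim\lambda_N$, which proves the first claim. For $t\in[1-\tau,1]$ we have $E(t)\ge e^{-C\tau}E(1)$, so \eqref{eq:squeeze} also gives
\[
(1-\tau)E_N+\tau e^{-C\tau}E(1)\le(1+o(1))E_N .
\]
Letting $N\to\infty$ and then $\tau\to0$ shows that $E(1)\sim E_N$.

By rescaling $\xi$ we may assume $\lambda=1$. Put $\mu=1/h$ and $N=\dim W_\mu$, so that $E(1)=\Tr(H\Pi_\mu)$. We have shown that
\begin{equation}\label{eq:moments}
(2\pi h)^d\Tr\Pi_\mu\to|\Omega|,\qquad (2\pi h)^dh^2\Tr(H\Pi_\mu)\to\frac{d}{d+2}|\Omega|=\int_\Omega\ell .
\end{equation}
Extend $a$ to a smooth positive definite matrix on $\R^d$ that is constant outside a compact set. Define
\[
\varphi_{x,\xi}(y):=(\pi h)^{-d/4}e^{i\xi\cdot y/h-|y-x|^2/2h},\qquad m_h(x,\xi):=\|\Pi_\mu\varphi_{x,\xi}\|^2\in[0,1].
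\]
For $u\in H_0^1(\D)$, the function $(2\pi h)^{-d}|\langle u,\varphi_{x,\xi}\rangle|^2$ has integral $\|u\|^2$. Its $x$-marginal is the convolution of $|u|^2$ with a Gaussian of variance $h/2$. Its integral against $\ell$ is $h^2\langle a\nabla u,\nabla u\rangle+O(h)(\|u\|^2+h^2\|\nabla u\|^2)$.

By \eqref{eq:moments}, the family $m_h$ is therefore tight, and each weak-$*$ limit $m$ in $L^\infty$ satisfies
\[
0\le m\le1,\qquad m=0\ \text{ for } x\notin\Db,\qquad \int m=|\Omega|,\qquad \int\ell\, m\le\int_\Omega\ell .
\]
Hence $\int(\ell-1)(m-\mathbf 1_\Omega)\le0$. The integrand is nonnegative, so $m=\mathbf 1_\Omega$.

Finally, $\Op(\chi)^*\Op(\chi)$ differs by $O(h)$ in operator norm from
\[
(2\pi h)^{-d}\int|\chi|^2\,\langle\,\cdot\,,\varphi_{x,\xi}\rangle\varphi_{x,\xi}\,dx\,d\xi .
\]
Taking the trace against $\Pi_\mu$ gives $(2\pi h)^d\|\Op(\chi)\Pi_\mu\|_\HS^2=\int|\chi|^2m_h+O(h)$, and the result follows.
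\end{proof}

\subsection{Reaching the singular subspaces from the launch region}

An element of $W_\mu$ is the image under $T$ of a function at most $e^{\mu^2}$ times as large. We now show that confining this function to $\cO$ costs only a further factor $e^{C\mu}$. The argument adapts the method of \cite{lebeau1995} from eigenfunctions to singular vectors. The passage from a parabolic to an elliptic equation is in the spirit of \cite{lin1990}.

\begin{lemma}\label{lem:control}
There is a constant $C_1>0$ such that, for large $\mu$ and every $u\in W_\mu$, some $g\in C_c^\infty(\cO)$ satisfies
\begin{equation}
\|g\|_m\le C_me^{\mu^2+C_1\mu}\|u\|,\qquad \|u-Tg\|_m\le C_me^{-\mu^2}\|u\|\qquad\text{for all } m\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a ball $\omega$ with $\overline\omega\subset\cO$. We first prove that
\begin{equation}\label{eq:obs}
\|v\|\le e^{C\mu}\|v\|_{L^2(\omega)}\qquad\text{for } v\in Z_\mu .
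\end{equation}
Write $v=T^*f$ with $\|f\|\le e^{\mu^2}\|v\|$. By \eqref{eq:back} with $\tau=1/\mu$ and by (F1), $\|L^nv\|\le(Cn\mu)^ne^{C\mu}\|v\|$ for $n\geq 1$. Since $(2n+1)!\ge n!\,(n+1)!$, the series
\[
U(s):=\sum_{n\ge0}\frac{s^{2n+1}}{(2n+1)!}(-L)^nv
\]
defines an entire function with values in $H^2\cap H_0^1$, and $\|U(s)\|_2\le e^{C\mu}\|v\|$ for complex $|s|\le4$. It solves $(\partial_s^2+L)U=0$ with $U(0)=0$ and $U'(0)=v$. By (F3),
\[
\sup_{1\le s\le2}\|U(s)\|\le e^{C\mu}\|v\|^{1-\delta}\|v\|_{L^2(\omega)}^\delta .
\]
Apply the two-constants theorem to the subharmonic function $\log\|U(s)\|$ on $\{|s|<4\}\setminus[1,2]$. It gives the same bound on the circle $|s|=1/2$, with a smaller fixed $\delta>0$. Cauchy's formula then bounds $\|v\|=\|U'(0)\|$ in the same way, which is \eqref{eq:obs}.

Choose $\zeta\in C_c^\infty(\cO)$ with $\zeta\ge0$ and $\zeta=1$ on $\omega$. By \eqref{eq:obs}, the self-adjoint operator $v\mapsto\Sigma_{2\mu}(\zeta v)$ on $Z_{2\mu}$ is bounded below by $e^{-C\mu}$. So there is $v\in Z_{2\mu}$ with
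\[
\Sigma_{2\mu}(\zeta v)=T^{-1}u,\qquad \|v\|\le e^{\mu^2+C\mu}\|u\| .
\]
Let $g:=\zeta v$. The bound on $\|g\|_m$ follows from \eqref{eq:bern} for $\Sigma_{2\mu}$. Also $Tg-u=(1-\Pi_{2\mu})Tg$, whose $H^m$ norm is at most $C_m\mu^me^{-4\mu^2}\|g\|$ by \eqref{eq:bern}.
\end{proof}

\subsection{Differential operators intertwined by the flow map}

Let $\mathcal B$ be the set of real differential operators $B$ with coefficients in $C^\infty(\Db)$ such that
\begin{equation}\label{eq:inter}
B_y\,p(x,y)=A_x\,p(x,y)\qquad\text{on }\cO\times\D
\end{equation}
for some real differential operator $A$, of any order, with coefficients in $C^\infty(\Ob)$. Equivalently, $BTg=TA^*g$ for all $g\in C_c^\infty(\cO)$. The second form shows that $\mathcal B$ is an algebra. It contains $L^*$.

The essential point in the next lemma is that $C_0$ does not depend on $B$.

\begin{lemma}\label{lem:shift}
Let $C_0:=C_1+1$. For every $B\in\mathcal B$ there is $\mu_B$ such that
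\[
\|(1-\Pi_{\mu+C_0})Bu\|_2\le e^{-\mu}\|u\|\qquad\text{for }\mu\ge\mu_B,\ u\in W_\mu .
\]
\end{lemma}

\begin{proof}
With $g$ from Lemma~\ref{lem:control}, we have $Bu=TA^*g+B(u-Tg)$. By \eqref{eq:bern}, the left side is at most
\[
C_B\,\mu^2\big(e^{-(\mu+C_0)^2+\mu^2+C_1\mu}+e^{-\mu^2}\big)\|u\| .
\]
The first exponent is at most $-2\mu$.
\end{proof}

A high power of $B$ thus raises the frequency no more than $B$ does. We deduce that the flow generated by $B$ cannot raise it at leading order.

\begin{lemma}\label{lem:integral}
Let $B=\sum_{|\nu|\le m}B_\nu\partial^\nu\in\mathcal B$ with $m\in\{1,2\}$, and let $\beta(x,\xi):=\sum_{|\nu|=m}B_\nu(x)\xi^\nu$. Then $\{\beta,\ell\}=0$.
\end{lemma}

\begin{proof}
Put $h=1/\mu$ and $M:=(-ih)^{m-1}B$, so that $hM$ has semiclassical principal symbol $i\beta$. By \eqref{eq:bern} there is $K>1$ with $\|Mf\|\le(K-1)\mu\|f\|$ for $f\in W_{2\mu}$. Integration by parts gives
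\begin{equation}\label{eq:skew}
|\re\langle Mf,f\rangle|\le C\|f\|\big(\|f\|+h\|f\|_1\big)\qquad\text{for } f\in H^2\cap H_0^1 .
\end{equation}
Let $s_0:=1/(10K)$. Below, $o(1)$ refers to $\mu\to\infty$ and is uniform in $u$ and $s$.

\emph{Step 1: an approximate flow.} Fix any $\eta\in(0,1)$. We construct linear maps $U(s):W_\mu\to W_{(1+\eta)\mu}$, for $|s|\le s_0$, such that
\begin{equation}\label{eq:flow}
U(0)u=u,\qquad \|U'(s)u-MU(s)u\|=o(1)\|u\|,\qquad \|U(s)u\|\le C\|u\| .
\end{equation}
Fix an integer $k\ge2C_0/\eta$. Let $\mu_j:=\mu+jC_0$ and $n_0:=\lfloor\mu\rfloor$. Given $u\in W_\mu$, set $f_0:=u$ and define $f_1,\dots,f_{n_0}$ in blocks of length $k$ by
\[
f_{jk+r}:=\Pi_{\mu_{j+1}}M^rf_{jk},\qquad 1\le r\le k .
\]
Then $f_{jk}\in W_{\mu_j}$. Only indices $j\le\mu/k$ occur, so every $f_n$ lies in $W_{(1+\eta)\mu}$ when $\mu$ is large. Lemma~\ref{lem:shift}, applied to the finitely many operators $B,\dots,B^k$, gives
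\[
\|f_{jk+r}-M^rf_{jk}\|_2\le e^{-\mu}\|f_{jk}\|,\qquad 0\le r\le k .
\]
Hence $\|f_{n+1}-Mf_n\|\le Ce^{-\mu}\|f_{jk}\|$ for $jk\le n<(j+1)k$. By induction, $\|f_n\|\le(K\mu)^n\|u\|$. Define $U(s)u:=\sum_{n\le n_0}s^nf_n/n!$. Then
\[
U'(s)u-MU(s)u=\sum_{n<n_0}\frac{s^n}{n!}(f_{n+1}-Mf_n)-\frac{s^{n_0}}{n_0!}Mf_{n_0}.
\]
For $|s|\le s_0$, the norm of the right side is at most
\[
\Big(Ce^{-\mu}e^{\mu/10}+K\mu\,\frac{(\mu/10)^{n_0}}{n_0!}\Big)\|u\|=o(1)\|u\| .
\]
On $W_{2\mu}$, the right side of \eqref{eq:skew} is at most $C\|f\|^2$. Gronwall's inequality now gives the last bound in \eqref{eq:flow}. Note that $s_0$ does not depend on $\eta$.

\emph{Step 2: propagation in phase space.} Suppose that $\{\beta,\ell\}$ does not vanish identically. By homogeneity, it is nonzero at some point of $\D\times\R^d$ with $\ell=1$. There the Hamiltonian flow $\Theta_s$ of $\beta$ crosses $\{\ell=1\}$ transversally. We can therefore choose $|s_1|\le s_0$, $\eta\in(0,1)$ and a nonzero $\chi\in C_c^\infty(\Omega)$ with two properties:
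\begin{itemize}
\item for $s$ between $0$ and $s_1$, the function $\chi_s:=\chi\circ\Theta_s$ is supported in a fixed compact subset of $\D\times\R^d$;
\item $\chi_{s_1}$ is supported in $\{\ell>(1+\eta)^2\}$.
\end{itemize}
Let $\psi\in C_c^\infty(\D)$ equal one near the spatial projection of that compact set, and put $P_s:=\Op(\chi_s)\psi$. Since $\partial_s\chi_s=\{\beta,\chi_s\}$, the semiclassical calculus gives $P_s'-[M,P_s]=O(h)$ on $L^2$. By \eqref{eq:flow}, the function $F(s):=P_sU(s)u\in C_c^\infty(\D)$ satisfies
\[
\|F'-MF\|=o(1)\|u\| .
\]
The symbols $\chi_s$ have compact support in $\xi$, so $h\|F\|_1\le C\|F\|+O(h)\|u\|$. By \eqref{eq:skew} and Gronwall's inequality,
\[
\|P_0u\|^2\le C\|P_{s_1}U(s_1)u\|^2+o(1)\|u\|^2 .
\]
Sum over an orthonormal basis of $W_\mu$. As $U(s_1)$ is bounded and takes values in $W_{(1+\eta)\mu}$, we obtain
\[
\|P_0\Pi_\mu\|_\HS^2\le C\|P_{s_1}\Pi_{(1+\eta)\mu}\|_\HS^2+o(\mu^d).
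\]
Multiply by $(2\pi h)^d$ and use $P_s=\Op(\chi_s)+O(h)$. By Lemma~\ref{lem:phase}, the left side tends to $\int|\chi|^2>0$ and the right side tends to zero. This is a contradiction.
\end{proof}

Let $\mathfrak h$ be the space of vector fields $V$ on $\Db$ with $V^*\in\mathcal B$. Here $V^*g=-\nabla\cdot(Vg)$.

\begin{lemma}\label{lem:killing}
Every $V\in\mathfrak h$ is a Killing field tangent to $\partial\D$. For the model $\tilde L=L+V$, there are isometries $\Phi_t$ of $(\Db,a^{-1})$ such that
\begin{equation}
\tilde p_t(x,y)=p_t(\Phi_t(x),y),\qquad \tilde S_t(x)=S_t(x)\qquad\text{for all } t>0,\ x,y\in\D .
\end{equation}
\end{lemma}

\begin{proof}
The field $V$ is Killing by Lemma~\ref{lem:integral}. The right side of \eqref{eq:inter} vanishes for $y\in\partial\D$. There $p(x,\cdot)$ vanishes and has a nonzero normal derivative, so $V$ is tangent to $\partial\D$.

In particular, $\mathfrak h$ is finite-dimensional. For $Y\in\mathfrak h$, the operator $[Y,L]$ has order at most one and annihilates constants, so it is a vector field. Its adjoint $[L^*,Y^*]$ belongs to the algebra $\mathcal B$. Thus $\mathcal AY:=[Y,L]$ defines a linear map of $\mathfrak h$ into itself.

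Let $g\in C_c^\infty(\D)$ and $Y\in\mathfrak h$. The function $f(t):=(e^{t\mathcal A}Y)^*T_tg$ is smooth on $[0,\infty)\times\Db$ and solves $\partial_tf=L^*f$. It vanishes on $\partial\D$ by tangency. Uniqueness for the Dirichlet problem gives
\begin{equation}\label{eq:commute}
T_tY^*g=(e^{t\mathcal A}Y)^*T_tg .
\end{equation}
The right side has integral zero over $\D$, and the left side has integral $\int_\D g\,YS_t$. Hence
\begin{equation}\label{eq:invariant}
YS_t=0\qquad\text{for all } Y\in\mathfrak h,\ t>0 .
\end{equation}

Let $\Phi_t$ be the flow of the time-dependent field $V_t:=e^{-t\mathcal A}V\in\mathfrak h$. It consists of isometries of $\Db$. Let $g_t\in C_c^\infty(\D)$ be the push-forward of the density $g$ under $\Phi_t$, so that $\partial_tg_t=V_t^*g_t$. By \eqref{eq:commute},
\[
\partial_t(T_tg_t)=L^*T_tg_t+T_tV_t^*g_t=(L+V)^*T_tg_t .
\]
Therefore $\tilde T_tg=T_tg_t$, which is the formula for $\tilde p_t$. Integrating in $y$ gives $\tilde S_t=S_t\circ\Phi_t$. By \eqref{eq:invariant}, $S_t\circ\Phi_s$ does not depend on $s$, so $\tilde S_t=S_t$.
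\end{proof}

\subsection{The identification theorem}

\begin{theorem}\label{thm:id}
Let $L$ and $\tilde L$ satisfy Assumption~\ref{ass}. Suppose that $\tilde q(x,\cdot)=q(x,\cdot)$ for all $x$ in a nonempty open subset of $\D$. Then:
\begin{itemize}
\item[(i)] $\tilde S_t(x)=S_t(x)$ for all $x\in\D$ and $t>0$;
\item[(ii)] $\tilde p=p$ on $\D\times\D$;
\item[(iii)] $\tilde a=a$, and $\tilde b-b$ is a Killing field of $a^{-1}$ tangent to $\partial\D$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the ball $\cO$ inside the given set. The function $w:=\tilde S_1/S_1$ is smooth and positive on $\Ob$, and
\begin{equation}\label{eq:w}
\tilde p(x,y)=w(x)p(x,y)\ \text{ on }\cO\times\D,\qquad \tilde Tg=T(wg)\ \text{ for } g\in C_c^\infty(\cO).
\end{equation}

We first compare the diffusion matrices. For $u\in W_\mu$ and $g$ as in Lemma~\ref{lem:control}, we have $u=\tilde T(g/w)+(u-Tg)$. Fix $\lambda>1$. By \eqref{eq:bern} for $\tilde L$,
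\[
\|(1-\tilde\Pi_{\lambda\mu})\Pi_\mu\|\le Ce^{-\lambda^2\mu^2+\mu^2+C_1\mu}+Ce^{-\mu^2}\to0 .
\]
With $h=1/\mu$, it follows for every $\chi\in C_c^\infty(\D\times\R^d)$ that
\[
\|\Op(\chi)\Pi_\mu\|_\HS\le\|\Op(\chi)\tilde\Pi_{\lambda\mu}\|_\HS+o(\mu^{d/2}) .
\]
By Lemma~\ref{lem:phase}, the open set $\{\ell<1,\ \tilde\ell>\lambda^2\}$ is empty. Since $\lambda>1$ is arbitrary, $\tilde\ell\le\ell$. Exchanging the two models gives $\tilde a=a$.

Thus $V:=\tilde L-L$ is a vector field. The Kolmogorov equations give $\tilde L_y^*\tilde p=\tilde L_x\tilde p$. By \eqref{eq:w}, this reads $\tilde L_y^*p=(w^{-1}\tilde Lw)_x\,p$ on $\cO\times\D$. Hence $\tilde L^*\in\mathcal B$ and $V\in\mathfrak h$. Lemma~\ref{lem:killing} proves (i) and (iii).

By (i), $w=1$, so $p(\Phi_1(x),\cdot)=p(x,\cdot)$ for $x\in\cO$. Since $T$ is injective, the push-forward under $\Phi_1$ fixes every $g\in C_c^\infty(\cO)$. Therefore $\Phi_1$ is the identity on $\cO$. An isometry of a connected manifold that fixes an open set pointwise is the identity, which proves (ii).
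\end{proof}

\section{Stability and convergence rates}\label{sec:stab}

We next show that a model whose survivor law is close to that of $L$ must lie close to a finite-dimensional family. Within that family, Theorem~\ref{thm:id} can be made quantitative. Throughout this section, $r\in C^\infty(\Db)$ is positive in $\D$ and equals, near $\partial\D$, the distance to $\partial\D$ in the metric $a^{-1}$.

\subsection{Reduction to finite dimension}

The first lemma reads the coefficients of an operator from its action on finitely many solutions. In the interior this is a rank condition like the one in \cite{yu2026}. At the boundary that condition fails, and we need to bound the order of its failure.

\begin{lemma}\label{lem:jets}
There are finitely many functions $g_j\in C_c^\infty(\cO)$ and $c_{\nu j}\in C^\infty(\Db)$ such that every operator $B=\sum_{|\nu|\le2}B_\nu\partial^\nu$ satisfies
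\begin{equation}\label{eq:jets}
r^5B_\nu=\sum_jc_{\nu j}\,BTg_j
\end{equation}
at each point of $\D$ where its coefficients are defined. The same statement holds with $T^*$ in place of $T$.
\end{lemma}

\begin{proof}
We work with real functions. Let $\mathcal E:=\bigcap_n\operatorname{Dom}((L^*)^n)$, with the topology of $C^\infty(\Db)$. We claim that $TC_c^\infty(\cO)$ is dense in $\mathcal E$. Letting $\mu\to\infty$ in Lemma~\ref{lem:control} shows that its closure contains each $u_j$, and hence contains $TL^2$. The space $TL^2$ is dense in $L^2$ and contains $(L^*)^{-n}TL^2$. It is therefore dense in each $\operatorname{Dom}((L^*)^n)$, which proves the claim.

Let $n_d$ be the number of multi-indices with $|\nu|\le2$. Near each $y_0\in\Db$ we shall find operators $E_1,\dots,E_{n_d}$ of order at most two such that:
\begin{itemize}
\item[(a)] at interior points they form a basis of the operators of order at most two, and the coefficients of $r^5E_i$ are smooth up to the boundary;
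\item[(b)] they map $\mathcal E$ continuously to functions that are smooth up to the boundary near $y_0$;
\item[(c)] the map $u\mapsto(E_iu(y_0))_i$ takes $\mathcal E$ onto $\R^{n_d}$.
\end{itemize}
This suffices. By density, we can choose $g_1,\dots,g_{n_d}$ so that the matrix $(E_iTg_j)$ is invertible at $y_0$, and hence has a smooth inverse nearby. If $B=\sum_i\beta_iE_i$, then the $\beta_i$ are combinations of the $BTg_j$ with fixed smooth coefficients. By (a), we get \eqref{eq:jets} near $y_0$. A finite partition of unity gives it on $\D$.

For $y_0\in\D$, take the operators $\partial^\nu$ and use $C_c^\infty(\D)\subset\mathcal E$.

For $y_0\in\partial\D$, use boundary normal coordinates $(z,r)$. Let $\phi$ be the principal eigenfunction of $L^*$. By Hopf's lemma, $\phi/r$ is smooth and positive up to the boundary. Hence
\[
\Lambda:=\phi^{-1}L^*\phi=\partial_r^2+\Big(\frac2r+\gamma\Big)\partial_r+Q ,
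\]
where $\gamma$ is smooth and $Q$ is a second-order operator in $z$ with coefficients smooth in $(z,r)$. A function $u$ belongs to $\mathcal E$ exactly when $f=u/\phi$ is smooth and $\partial_r\Lambda^nf=0$ at $r=0$ for $n=0,1,\dots$.

Write the Taylor series $f\sim\sum_if_i(z)r^i$. Since $(\partial_r^2+\frac2r\partial_r)r^i=i(i+1)r^{i-2}$, the $n$th condition expresses $f_{2n+1}$ in terms of lower coefficients. By Borel's lemma, $f_0$, $f_2$ and $f_4$ can thus be prescribed freely near $y_0$. The first two conditions are
\begin{equation}\label{eq:compat}
f_1=0,\qquad 12f_3+2\gamma_0f_2+Q_1f_0=0,
\end{equation}
where $\gamma_0:=\gamma|_{r=0}$ and $Q_1$ is the coefficient of $r$ in the Taylor series of $Q$. Define
\[
F:=r^{-1}\partial_r,\qquad G:=r^{-1}\big(4\partial_rF+\gamma_0F+Q_1\big).
\]
By \eqref{eq:compat}, $Ff$ and $Gf$ are smooth, with boundary values $2f_2$ and $32f_4+3\gamma_0f_3$. Take for the $E_i$ the operators
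\[
\partial_z^\nu\phi^{-1}\ \ (|\nu|\le2),\qquad \partial_z^\nu F\phi^{-1}\ \ (|\nu|\le1),\qquad G\phi^{-1}.
\]
They are triangular with respect to the basis of partial derivatives and have poles of order at most five, which gives (a). Property (b) follows from \eqref{eq:compat}, and (c) follows from the freedom in $f_0,f_2,f_4$. The proof for $T^*$ is the same, since Lemma~\ref{lem:control} also holds with $L$ and $L^*$ exchanged.
\end{proof}

Let $\mathcal X$ be the space of pairs $P=(A,B)$ of real operators of order at most two, with coefficients in $C^\infty(\Ob)$ and $C^\infty(\Db)$ respectively. Define the residual
\[
\mathcal RP:=B_yp-A_xp\in C^\infty(\Ob\times\Db).
\]

\begin{lemma}\label{lem:fred}
The space $\ker\mathcal R$ is finite-dimensional. Let $\mathcal X_0$ be a linear subspace of $\mathcal X$ that is closed in $\mathcal X$ for the $C^2$ norm. For every $k\ge2$ there is $C$ such that
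\begin{equation}\label{eq:dist}
\operatorname{dist}_{C^k}(P,\mathcal X_0\cap\ker\mathcal R)\le C\|\mathcal RP\|_{C^{k+6}}\qquad\text{for all } P\in\mathcal X_0 .
\end{equation}
\end{lemma}

\begin{proof}
For $g\in C_c^\infty(\cO)$,
\[
BTg(y)=\int g(x)\,(A_xp+\mathcal RP)(x,y)\,dx,\qquad AT^*g(x)=\int g(y)\,(B_yp-\mathcal RP)(x,y)\,dy .
\]
The integrals involving $A_xp$ and $B_yp$ are smooth in the remaining variable, and each of their $C^m$ norms is bounded by a multiple of $\|P\|_{C^0}$. We insert these formulas in Lemma~\ref{lem:jets} and use the division estimate $\|f\|_{C^k}\le C\|r^5f\|_{C^{k+5}}$ for smooth $f$. This gives, for every $k$,
\begin{equation}\label{eq:apriori}
\|P\|_{C^k}\le C_k\big(\|\mathcal RP\|_{C^{k+5}}+\|P\|_{C^0}\big).
\end{equation}
By the Arzel\`a--Ascoli theorem, $\ker\mathcal R$ is finite-dimensional.

The same formulas show that a pair with continuous coefficients and zero residual is smooth. Indeed, the coefficients of $A$ and of $r^5B$ are then smooth, and a smooth function that is $O(r^5)$ is a smooth multiple of $r^5$.

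Suppose that \eqref{eq:dist} fails. Then there are $P_n\in\mathcal X_0$ whose $C^k$ norm and $C^k$ distance to $\mathcal X_0\cap\ker\mathcal R$ both equal one, with $\|\mathcal RP_n\|_{C^{k+6}}\to0$. By \eqref{eq:apriori}, they are bounded in $C^{k+1}$, so a subsequence converges in $C^k$. The limit has zero residual. It is therefore smooth and belongs to $\mathcal X_0\cap\ker\mathcal R$, a contradiction.
\end{proof}

\subsection{H\"older stability}

We call the diffusion matrix $a$ \emph{rigid} if two conditions hold. First, $a^{-1}$ has no nonzero Killing field tangent to $\partial\D$. Second, every quadratic form $\beta(x,\xi)$ in $\xi$, with smooth coefficients and $\{\beta,\ell\}=0$, is a constant multiple of $\ell$. For $d=1$ every $a$ is rigid, by direct computation. For $d\ge2$ a generic $a$ is rigid, by a theorem of Kruglikov and Matveev \cite{kruglikov2016}: the geodesic flow of a generic metric has no first integrals polynomial in $\xi$ other than polynomials in $\ell$.

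\begin{theorem}\label{thm:stab}
Let $\mathcal K$ be a set of models that is compact in $C^\infty(\Db)$, let $L\in\mathcal K$, and let $t_0>0$. There are $C$ and $\alpha\in(0,1)$ such that every $\tilde L\in\mathcal K$ satisfies
\begin{align}
\sup_{x\in\D,\ t\ge t_0}|\tilde S_t(x)-S_t(x)|&\le C\|\tilde q-q\|_{L^1(\cO\times\D)}^{\alpha},\label{eq:stabS}\\
\|\tilde p-p\|_{L^\infty(\D\times\D)}+\|\tilde a-a\|_{L^\infty(\D)}&\le C\|\tilde q-q\|_{L^1(\cO\times\D)}^{\alpha}.\label{eq:stabp}
\end{align}
Moreover, with $C$ depending on $\alpha$:
\begin{itemize}
\item[(a)] if all models in $\mathcal K$ have the same diffusion matrix, then \eqref{eq:stabS} holds for every $\alpha\in(0,1)$;
\item[(b)] if $a$ is rigid, then \eqref{eq:stabS} and \eqref{eq:stabp} hold for every $\alpha\in(0,1)$, and $\|\tilde b-b\|_{L^\infty}$ obeys the same bound.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varepsilon:=\|\tilde q-q\|_{L^1(\cO\times\D)}$. The quantities to be estimated are bounded on $\mathcal K$, so we may assume that $\varepsilon$ is small. Fix $\sigma\in(0,1)$. The functions $\tilde q$ are bounded in every $C^m(\Ob\times\Db)$. By interpolation, $\|\tilde q-q\|_{C^m}\le C_{m,\sigma}\varepsilon^\sigma$ for every $m$.

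Put $w=\tilde S_1/S_1$ on $\Ob$ and $P:=(w^{-1}\tilde Lw-L,\ \tilde L^*-L^*)$. We have $wp=\tilde p+\tilde S_1(q-\tilde q)$. The Kolmogorov equations for $p$ and $\tilde p$ give the exact identity
\[
\mathcal RP=w^{-1}(\tilde L_y^*-\tilde L_x)\big[\tilde S_1(q-\tilde q)\big].
\]
Hence $\|\mathcal RP\|_{C^m}\le C_{m,\sigma}\varepsilon^\sigma$ for every $m$. Apply Lemma~\ref{lem:fred} with $k=k_0+2$ and $\mathcal X_0=\{(A,B):B^*1=0\}$. The space
\[
\mathcal V:=\{B^*:(A,B)\in\mathcal X_0\cap\ker\mathcal R\}
\]
is finite-dimensional, and there is $V\in\mathcal V$ with
\begin{equation}\label{eq:near}
\|\tilde L-(L+V)\|_{C^{k_0}}\le C\varepsilon^\sigma .
\end{equation}

Let $\mathcal U$ be the open set of $V\in\mathcal V$ for which $L+V$ is a model. For small $\varepsilon$, the element $V$ in \eqref{eq:near} lies in a fixed compact subset of $\mathcal U$. Write $q_{L+V}$ for the survivor law of $L+V$. By (F4), the function
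\[
\Psi(V):=\|q_{L+V}-q\|_{L^2(\cO\times\D)}^2
\]
is real analytic on $\mathcal U$, and \eqref{eq:near} gives $\Psi(V)\le C\varepsilon^{2\sigma}$. Also $\Psi(0)=0$. The {\L}ojasiewicz inequality \cite{bierstone1988} states that, on a compact set, the distance to the zero set of a real analytic function is bounded by a constant times a positive power of its absolute value. So, for a fixed $\alpha\in(0,1)$, there is $V_0\in\mathcal U$ with
\[
\Psi(V_0)=0,\qquad \|\tilde L-(L+V_0)\|_{C^{k_0}}\le C\varepsilon^\alpha .
\]
By Theorem~\ref{thm:id}, the models $L+V_0$ and $L$ have the same $S_t$, $p$ and $a$. Now (F4) gives \eqref{eq:stabS} and \eqref{eq:stabp}.

In case (a), take instead for $\mathcal X_0$ the pairs for which $B^*$ is a vector field. Then \eqref{eq:near} holds with $V\in\mathfrak h$. By Lemma~\ref{lem:killing}, $L+V$ and $L$ have the same $S_t$. Hence (F4) gives \eqref{eq:stabS} with $\alpha=\sigma$.

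In case (b), let $V\in\mathcal V$. By Lemma~\ref{lem:integral}, subtracting a multiple of $L$ from $V$ leaves an element of $\mathfrak h$. By Lemma~\ref{lem:killing}, $\mathfrak h=\{0\}$. So $L+V=cL$ in \eqref{eq:near}, with $c$ in a fixed compact subset of $(0,\infty)$. The smooth curve $c\mapsto q_{cL}=p_c/S_c$ in $L^2(\cO\times\D)$ passes through $q$ only at $c=1$, by Theorem~\ref{thm:id}(iii). Its derivative there is
\[
S_1^{-1}A_xp,\qquad A:=L-\partial_t\log S_t|_{t=1}.
\]
This is nonzero, because otherwise Lemma~\ref{lem:jets} for $T^*$ would give $A=0$ on $\cO$. Therefore $|c-1|\le C\|q_{cL}-q\|_{L^2}\le C\varepsilon^\sigma$. We conclude that $\|\tilde L-L\|_{C^{k_0}}\le C\varepsilon^\sigma$, and (F4) finishes the proof.
\end{proof}

\subsection{Convergence analysis of learning from survivors}

Suppose that particles are launched independently from $\cO$, and that a particle is recorded only if it survives one step. The recorded pairs $(x_i,y_i)$, $1\le i\le n$, are i.i.d.\ with density $\rho(x)q(x,y)$ on $\cO\times\D$. We assume only that the density $\rho$ is bounded below by a positive constant. Neither $\rho$ nor the number of launched particles is known. Let $\hat L$ maximize the conditional likelihood $\prod_i\tilde q(x_i,y_i)$ over $\tilde L\in\mathcal K$, and mark the associated objects with a hat.

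\begin{theorem}\label{thm:rate}
Let $L\in\mathcal K$, let $\alpha$ be an exponent for which \eqref{eq:stabS} holds, and let $\delta>0$. There is $C$ such that, for every $n$, with probability at least $1-1/n$,
\begin{equation}
\sup_{x\in\D,\ t\ge t_0}|\hat S_t(x)-S_t(x)|\le Cn^{-\alpha/2+\delta}.
\end{equation}
If \eqref{eq:stabp} holds with exponent $\alpha$, then $\|\hat p-p\|_{L^\infty}$ and $\|\hat a-a\|_{L^\infty}$ obey the same bound. In particular, in cases (a) and (b) of Theorem~\ref{thm:stab}, the exit law is learned at the rate $n^{-1/2+\delta}$ for every $\delta>0$.
\end{theorem}

\begin{proof}
We use the standard likelihood argument \cite{vandegeer}. By Hopf's lemma and compactness, the functions $\log(\tilde q(x,y)/r(y))$, $\tilde L\in\mathcal K$, are bounded in every $C^m(\Ob\times\Db)$. By the entropy bound for smooth functions, there is a finite set $\mathcal N$ of survivor laws, with $\log|\mathcal N|\le Cn^{2\delta}$, whose logarithms approximate every $\log\tilde q$ uniformly to within $1/n$.

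Put $\mathsf h^2(\tilde q):=1-\iint\rho\sqrt{q\tilde q}$. Then $\mathbb E\prod_i(\tilde q/q)^{1/2}(x_i,y_i)\le e^{-n\mathsf h^2(\tilde q)}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
n\,\mathsf h^2(\tilde q)\le-\frac12\sum_i\log\frac{\tilde q}{q}(x_i,y_i)+\log(n|\mathcal N|)\qquad\text{for all }\tilde q\in\mathcal N .
\]
For the element of $\mathcal N$ that approximates $\hat q$, the sum is at least $-1$, so $\mathsf h^2\le Cn^{2\delta-1}$. The Hellinger distance controls the $L^1$ distance, and $\rho$ is bounded below. Hence $\|\hat q-q\|_{L^1(\cO\times\D)}\le Cn^{-1/2+\delta}$, and Theorem~\ref{thm:stab} applies.
\end{proof}

This also gives a guarantee for generated trajectories. Run the sampling algorithm of \cite{source} with exit probability $1-\hat S_1$ and survivor law $\hat q$. Its chain can be coupled to the true one so that each step separates them with probability at most $|\D|\,\|\hat p-p\|_{L^\infty}$. The laws of the complete killed trajectories then differ in total variation by at most
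\[
|\D|\,\|\hat p-p\|_{L^\infty}\,\sup_{x\in\D}\mathbb E_x\lceil\theta\rceil .
\]
This bound holds for every initial law on $\D$ and does not depend on the time horizon.

\section{Examples}\label{sec:examples}

\subsection{Brownian motion and additive noise}

The first test problem of \cite{source} is Brownian motion on an interval. Since $d=1$, Theorem~\ref{thm:stab}(b) applies. Survivors launched from any subinterval determine both coefficients and the exit law, at a nearly parametric rate. By the Markov property, the last step of a trajectory confined up to the final time has conditional law $q$. Thus the law of the confined trajectories determines the true confinement rate, although sampling directly from a generator trained on them overestimates it. For advection--diffusion with known additive noise in a smooth bounded domain, Theorem~\ref{thm:stab}(a) applies to every smooth velocity field.

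\subsection{A rotating disc}

On the unit disc, let $L=\Delta$ and $\tilde L=\Delta+2\pi(x_1\partial_2-x_2\partial_1)$. The rotation commutes with $\Delta$ and completes one turn per step, so $\tilde p=p$. This is the classical aliasing effect. It shows that Theorem~\ref{thm:id}(iii) cannot be improved to $\tilde b=b$. The exit-time law is therefore identified even when the SDE itself is not.

\subsection{Interior killing and jumps}

An additional constant killing rate inside $\D$ multiplies $p$ by a constant and leaves $q$ unchanged. Such losses cannot be inferred from survivors.

For jump processes the failure is more severe. Let $Q$ be a matrix of small norm with positive off-diagonal entries and negative row sums, so that it generates a killed Markov chain. For every vector $w$ close to $(1,\dots,1)$, the matrix $\tilde Q=\log(\operatorname{diag}(w)e^Q)$ satisfies the same sign conditions. The two chains have the same survivor law from every state, while their survival probabilities differ by the arbitrary factors $w_i$. Theorem~\ref{thm:id} is thus not a consequence of the Markov property alone.

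\section{Conclusion}\label{sec:conclusion}

For a smooth nondegenerate SDE in a bounded domain, the two components of the killed flow map are not independent. The law of the survivors at one lag, from any open set of starting points, determines the exit probability everywhere and the full distribution of the exit time. The recovery is H\"older stable, and the exit law can be learned at a nearly parametric rate when the diffusion matrix is known or generic.

The rates are proved for a likelihood fit within the class of SDEs, and not for the neural networks of \cite{source}. The constants come from compactness and depend on the true model and the launch region. They may be large, so exit indicators remain useful when they are available. It remains open whether every exponent $\alpha<1$ is admissible when the diffusion matrix is neither known nor rigid. Degenerate noise and partly reflecting boundaries, which occur in runaway electron models, are also outside the present results.

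\end{document}
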